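\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\tT}{\widetilde\Theta}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\wid}{wd}

\begin{document}

\title{The Price of the Comparison Graph:\\ Minimax Regret and Inference in Contextual Online Preference Learning}
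\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online preference learning, a platform serves one of $n$ items in each context and learns only by comparing it with a neighbor in a comparison graph. Low regret and valid inference are known to be compatible on random graphs when every item is often optimal and near-ties are rare. We study what is possible on an arbitrary graph without these assumptions. Over $T$ rounds, the minimax average regret is of order $T^{-1/2}$ if the diameter is at most two and $T^{-1/3}$ otherwise. For context-free scores and for general nonlinear score classes, we determine it up to logarithmic factors for every graph and every horizon, in terms of a weighted packing number. For linear scores we give matching bounds for all graphs of diameter other than three or four, for vertex-transitive graphs, and for Erd\H{o}s--R\'enyi graphs outside a narrow window. Here a domination number also enters, and logarithmically many features can raise the regret by a power of $n$. Finally, for every graph we determine the trade-off between regret and estimation error, and attain it with asymptotically normal estimators. Inference is free precisely on the complete graph.
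\end{abstract}

\section{Introduction}

Large language models are evaluated and routed largely through pairwise human feedback. At time $t$ a prompt $X_t$ arrives, the platform serves the answer of model $i_t$, and that answer is judged against the answer of a second model $j_t$. In the contextual Bradley--Terry--Luce (BTL) model, item $i$ has a latent score $s_i(x)$ in context $x$, and
\begin{equation}\label{eq:model}
\PP(j_t\text{ is preferred to }i_t)=\sigma\big(s_{j_t}(X_t)-s_{i_t}(X_t)\big),\qquad \sigma(u)=\frac1{1+e^{-u}}.
\end{equation}
\citet{lu} formulated an online problem for this model, with linear scores $s_i(x)=x^\top\theta_i^*$. The pair $\{i_t,j_t\}$ must be an edge of a comparison graph $\cG$, and only the served item enters the average regret
\begin{equation}\label{eq:regret}
R(T)=\frac1T\sum_{t=1}^T\Big(\max_i s_i(X_t)-s_{i_t}(X_t)\Big).
\end{equation}
They set two goals: small regret, and valid inference on all items. On Erd\H{o}s--R\'enyi graphs with edge probability $p$ they achieve both, with regret $\tO(\sqrt{n/(pT)})$ for large $T$ and an asymptotically normal estimator.

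Their analysis needs a first stage of more than $n^6$ rounds, a margin condition, and covariate diversity. The last assumption makes every item optimal on a fraction of order $1/n$ of the contexts, so that pure exploitation visits every edge. A single obsolete model violates it. This leaves the basic question open: on which comparison graphs are the two goals compatible, and what do they cost?

We show that there are three regimes, determined by the diameter. For a fixed graph, the worst-case rates are as follows, up to logarithmic factors.
\begin{center}
\begin{tabular}{ccc}
\hline
Diameter of $\cG$ & Minimax regret & Best estimation error at that regret\\
\hline
$1$ & $T^{-1/2}$ & $T^{-1/2}$\\
$2$ & $T^{-1/2}$ & $T^{-1/4}$\\
$\ge3$ & $T^{-1/3}$ & $T^{-1/3}$\\
\hline
\end{tabular}
\end{center}
The mechanism is that a comparison is cheap when one of its two items is nearly optimal. Two contenders with a common neighbor can be ranked cheaply, however poor that neighbor is. At distance three, the middle edge may join two poor items, and one of them must be served. Most of our work goes into finding the exact dependence on the graph, which is what matters when there are many items.

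\subsection{Major Contributions}

Let $P_r$ be the largest number of items with pairwise distances at least $r$, and let $N[i]$ consist of $i$ and its neighbors. Define
\begin{equation}\label{eq:params}
\pi=\max_{r\ge3}r^2(P_r-1),\qquad B=\pi+\max_i\big(n-|N[i]|\big).
\end{equation}
Then $\pi=0$ exactly when the diameter is at most two, and $B=0$ exactly when $\cG$ is complete. The rates below are capped at one and are stated up to logarithmic factors.

\begin{itemize}
\item {\bf The minimax regret on every graph.} Without contexts, the minimax regret is $\sqrt{n/T}+(\pi/T)^{1/3}$. For general score classes of log-cardinality $\Lambda$, it is $\sqrt{n\Lambda/T}+(\pi\Lambda/T)^{1/3}$. Both formulas hold for every connected graph and every horizon.

\item {\bf Linear scores and domination.} For linear scores in dimension $d$ and arbitrary contexts, we attain $\sqrt{nd/T}+((\pi+\gamma)d/T)^{1/3}$, where $\gamma$ is a domination number. We prove that the term $\gamma$ is necessary on broad families of graphs once $d\gtrsim\log n$. The contextual problem can therefore be polynomially harder than $d$ separate context-free problems. On Erd\H{o}s--R\'enyi graphs, the exponent of $T$ changes at $p=\sqrt{2\log n/n}$.

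\item {\bf The trade-off between regret and inference on every graph.} In fixed dimension, the smallest uniform estimation error compatible with regret $q$ is $\sqrt{(n+B/q)/T}$. This holds down to the smallest achievable regret.

\item {\bf Asymptotic normality with any serving policy.} The trade-off is attained by a procedure that can be added to an arbitrary policy. Its estimator satisfies a Berry--Esseen bound uniformly over all parameters, including those with tied or dominated items. On Erd\H{o}s--R\'enyi graphs it needs $n\,\mathrm{polylog}(n)$ rounds.
\end{itemize}

One case remains open. For linear scores, our upper and lower regret bounds can differ in their graph factor when $d\ll\log n$, and for some graphs of diameter three or four.

\subsection{Related Research}

Besides \citet{lu}, the closest work is that of \citet{dicastro}. They study best-item identification when only differences along edges are observed, obtain sample complexity bounds proportional to $n$ times the diameter, and leave regret minimization as an open problem. \citet{kirschner} include graph-structured dueling bandits, with both items charged, among their examples of linear partial monitoring. The general classification of such games \citep{bartok,kirschner} explains why the exponents $1/2$ and $1/3$ occur, but it does not give the sharp dependence on the graph or the dimension. When all pairs may be compared, root-$T$ regret is known for contextual preference bandits \citep{saha}. For logistic bandits, \citet{bae} obtain square-root dependence on the dimension without context diversity. We do not regard the regret rate on the complete graph as new.

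Feedback graphs are a different model, in which an action reveals the rewards of its neighbors. There, \citet{alon} prove a trichotomy, \citet{chen} relate regret to fractional domination and packing, \citet{kocak} treat all horizons, and \citet{wen} show that contexts can change the relevant graph parameter. In our model a round reveals one noisy difference, and information must travel along paths. For offline BTL estimation, the role of path resistance was identified by \citet{hendrickx}. See \citet{han} and \citet{yang} for recent entrywise results on general graphs. A trade-off between regret and estimation in multi-armed bandits was established by \citet{simchi}.

We use several known devices. The layered sampling is due to \citet{auer}, the uncertainty weights to \citet{he}, and the online Newton step to \citet{hazan}. The policy for general classes follows the reduction of \citet{fr} from bandits to online regression. The inference procedure uses augmented inverse propensity scores, as in \citet{hadad}.

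\medskip
\noindent{\bf Notations.} Let $[n]=\{1,\dots,n\}$, $K=\lceil\log_2n\rceil$ and $L=\log(2ndT)$, with $d=1$ outside the linear model. The symbols $\lesssim$ and $\asymp$ hide constants, while $\tO$ and $\tT$ also hide fixed powers of $L$. Constants $c,C$ are absolute unless stated otherwise. We write $\|a\|$ for the Euclidean norm, $\|a\|_V^2=a^\top Va$, and $\be_k$ for a standard basis vector. For an oriented edge $e=(i,j)$, let $\nabla_e\phi=\phi_j-\phi_i$. The \emph{gap} of $i$ at $x$ is $\max_js_j(x)-s_i(x)$. We often use that $1/10\le\sigma'\le1/4$ on $[-2,2]$ and $|\sigma''|\le1/10$.

\medskip
\noindent{\bf Paper Organization.} Section~\ref{sec:model} defines the model and the graph parameters. Section~\ref{sec:method} describes the methods, and Section~\ref{sec:theory} states their guarantees and the lower bounds. Section~\ref{sec:app} treats specific graphs, and Section~\ref{sec:conc} concludes. Full proofs are in the supplementary material that follows the references.

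\section{Contextual Bradley--Terry--Luce Model on a Graph}\label{sec:model}

Let $\cG$ be a known connected graph on $[n]$, with $n\ge2$. At time $t\le T$ the learner sees $X_t$ and picks an oriented edge $(i_t,j_t)$. It then observes one binary outcome $y_t$, whose conditional probability of being one is \eqref{eq:model}. The contexts may be any sequence, fixed or random, that is generated before the interaction. We consider three score models.
\begin{itemize}
\item \emph{Linear:} $s_i(x)=x^\top\theta_i^*$, with $x$ and $\theta_i^*$ in the unit ball of $\RR^d$.
\item \emph{Context-free:} the linear model with $d=1$ and $X_t\equiv1$.
\item \emph{General:} $s=(s_1,\dots,s_n)$ lies in a known finite class $\cF$ of maps from contexts to $[-1,1]^n$.
\end{itemize}
The minimax regret is the infimum over policies of the supremum of $\EE R(T)$ over scores and contexts. We denote it by $R^*_{\rm lin}$ and $R^*_{\rm cf}$ in the first two models. In the third, $R^*_\Lambda$ is its supremum over all classes with $\log|\cF|\le\Lambda$.

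A set is \emph{$r$-separated} if its members have pairwise distances at least $r$. A pair is \emph{far} if its distance is at least three, and an item is \emph{remote} if it belongs to a far pair. A set \emph{dominates} $i$ if it meets $N[i]$. Let
\[
\gamma=\min\{|D|:D\text{ dominates every remote item}\}.
\]
We also need a fractional packing number. Given weights $\mu(u,v)\ge0$ on ordered far pairs, the \emph{load} of an item $l$ is the total weight of the pairs with $l\in N[u]\cup N[v]$. Call $l$ \emph{exposed} if $l\in N[u]$ for some pair $(u,v)$ of positive weight. Let
\[
\nu=\max\Big\{\sum\mu(u,v):\text{every exposed item has load at most }1\Big\}.
\]
Both $\gamma$ and $\nu$ vanish if $\diam\cG\le2$. Otherwise $\nu\ge1$.

Estimating a score difference along a path $P$ with $|P|$ edges takes about $|P|^2$ times as many comparisons as along one edge. The next lemma provides systems of paths that are cheap in this sense.

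\begin{lemma}\label{lem:graph}
\begin{enumerate}
\item[(a)] For each nonempty $D\subseteq[n]$ there is a family $\cB(D)$ of $|D|-1$ paths, called routes, such that any two members of $D$ are joined by a chain of at most $2K$ routes, and
\[
\sum_{P\in\cB(D)}|P|^2\le20(|D|-1)+4K\pi.
\]
\item[(b)] Let $D$ be a maximal $3$-separated subset of a nonempty set $S$. Then the sum in (a) is at most $7K\pi$. Each $i\in S\setminus D$ has a path of length at most two to $D$, every edge of which has an endpoint in $S$.
\item[(c)] Some set of at most $\gamma+2K\sqrt n$ items dominates all of $[n]$.
\item[(d)] We have $\nu\le\gamma\le n$ and $\pi\le4n^2$. If $\diam\cG\ge3$, then $B\ge\pi+n/2$.
\end{enumerate}
\end{lemma}

\section{Layered Ranking Bandit Method}\label{sec:method}

We describe the methods for linear scores. The policies for the other two models use the same routes and are given in Section~\ref{app:other}.

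\paragraph{A logistic estimator with outcome-free widths.}
Let $\mathcal C\subset\RR^N$, $N\le nd$, be compact and convex, with $0,\beta^*\in\mathcal C$ and $\|\beta\|^2\le4n$ on $\mathcal C$. We receive at most $T$ design vectors $a_1,a_2,\dots$, with $\|a_m\|^2\le2$ and $|a_m^\top\beta|\le2$ on $\mathcal C$. Each comes with a label $y_m\sim\mathrm{Bernoulli}(\sigma(a_m^\top\beta^*))$. For a large constant $C_1$, set $\alpha=C_1\sqrt L$ and $\lambda=1/(C_1NL)$. Starting from $V_0=I/n$ and $\hat\beta_0=0$, define
\begin{gather}
w_m=\min\big\{1,\lambda/\|a_m\|^2_{V_{m-1}^{-1}}\big\},\qquad V_m=V_{m-1}+w_ma_ma_m^\top,\qquad \wid_m(a)=\alpha\|a\|_{V_m^{-1}},\notag\\
\hat\beta_m=V_m^{-1}\sum_{l\le m}w_la_l\Big(\bar u_l+\frac{y_l-\sigma(\bar u_l)}{\sigma'(\bar u_l)}\Big).\label{eq:est}
\end{gather}
The expansion points $\bar u_m$ come from an auxiliary sequence. Let $W_m=I/n+\sum_{l\le m}a_la_l^\top$ and $\tilde\beta_1=0$. Let $\tilde\beta_{m+1}$ be the $\|\cdot\|_{W_m}$-projection onto $\mathcal C$ of
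\[
\tilde\beta_m+10\,W_m^{-1}a_m\big(y_m-\sigma(a_m^\top\tilde\beta_m)\big).
\]
To obtain $\bar u_m$, project $a_m^\top\tilde\beta_m$ onto the interval $a_m^\top\hat\beta_{m-1}\pm\wid_{m-1}(a_m)$, and then onto $[-2,2]$. Note that the width $\wid_m$ does not depend on the labels.

We use this estimator in two ways. A \emph{path estimator} for $P=(v_0,\dots,v_r)$ has $\beta^*=(\theta^*_{v_k}-\theta^*_{v_{k-1}})_{k\le r}$ and $N=rd$, and $\mathcal C$ is a product of balls of radius two. Its $k$-th edge has design vector $\be_k\otimes X_t$. The \emph{joint estimator} has $\beta^*=(\theta_i^*)_{i\le n}$ and $N=nd$, and $\mathcal C$ is a product of unit balls. The edge $(i,j)$ has design vector $(\be_j-\be_i)\otimes X_t$. Labels are flipped when an edge is played in the reverse orientation.

\paragraph{Levels.}
Given $\epsilon\in[T^{-1/2},1)$, let $\epsilon_\ell=2^{-\ell}$ for $1\le\ell\le\ell_*=\lceil\log_2(1/\epsilon)\rceil$. Level $\ell$ is \emph{coarse} if $\epsilon_\ell>(nd)^{-1/2}$, and \emph{fine} otherwise. Its set of \emph{hubs} $D_\ell$ is the set of Lemma~\ref{lem:graph}(c) at a coarse level. At a fine level it is a smallest set dominating the remote items, possibly empty. Each non-hub adjacent to a hub is assigned one edge to a hub, called its \emph{spoke}.

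Each level has its own path estimator for every spoke and every route of $\cB(D_\ell)$. Each fine level also has its own joint estimator. At time $t$, an edge of a path $P$ is \emph{unresolved} if its design vector has width above $\epsilon_\ell/(4K\sqrt{|P|})$. An edge is unresolved for the joint estimator if its width is above $\epsilon_\ell/2$.

\begin{algorithm}[Layered Ranking Bandit]\label{alg:main}
At time $t$, set $S_1=[n]$ and run the following steps for $\ell=1,\dots,\ell_*$. The round ends as soon as an edge is played, and the outcome goes only to the estimator that requested it. All choices are made by fixed rules.
\begin{enumerate}
\item If a route has an unresolved edge, play that edge.
\item If the spoke of an item of $S_\ell$ has an unresolved edge, play it, serving an endpoint in $S_\ell$.
\item At a fine level, if an edge $(i,j)$ with $i\in S_\ell$ is unresolved for the joint estimator, play it, serving $i$.
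\item For $i,j\in S_\ell$, form an estimate $\hat s_{ij}$ of $s_j(X_t)-s_i(X_t)$. If $D_\ell$ dominates both items, add the estimates along their spokes and the chain of routes between their hubs. Otherwise the level is fine and $\dist(i,j)\le2$, and we use the joint estimator.
\item Set $S_{\ell+1}=\{i\in S_\ell:\hat s_{ij}\le\epsilon_\ell\text{ for all }j\in S_\ell\}$, or $S_{\ell+1}=S_\ell$ if this set is empty.
\end{enumerate}
If no edge has been played, serve an item of $S_{\ell_*+1}$ against any neighbor and discard the outcome.
\end{algorithm}

The algorithm runs in polynomial time if the smallest dominating set is replaced by the greedy one, which costs a logarithmic factor.

\paragraph{Adding inference.}
The next procedure takes any base policy and a regret budget $q\in(0,1/4]$. It uses a distribution $p^0$ on edges. If $\diam\cG\le2$, then $p^0$ is uniform on a breadth-first spanning tree. Otherwise, each route $P\in\cB([n])$ contributes mass $|P|/A$ to each of its edges, where $A=\sum_P|P|^2$. For $e=(u,v)$, write $\beta_e=\theta_v^*-\theta_u^*$.

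\begin{algorithm}[Two-Stage Inference]\label{alg:inf}
For the first $T_0=\lceil qT\rceil$ rounds, draw edges independently from $p^0$. For each $e$ in its support, let $\tilde\beta_e$ maximize the likelihood of that edge's outcomes over the ball of radius two. If $\diam\cG\le2$, define $\tilde\beta_e$ on the other edges by adding along the tree and projecting onto that ball.

In each later round, obtain the base policy's proposal $(i_t^\circ,j_t^\circ)$ and toss a fair coin. On heads, play the proposal and update the base policy. On tails, the base policy forgets the round, and we draw $e_t=e$ with probability $p_{te}$, defined as follows.
\begin{itemize}
\item If $\diam\cG\ge3$, then $p_{te}=qp_e^0$.
\item If $\diam\cG\le2$, each edge at $i_t^\circ$ has probability $1/(2n)$. For each $j\notin N[i_t^\circ]$, one edge from $j$ to a neighbor of $i_t^\circ$ has probability $\min\{q/B,1/(2n)\}$.
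\end{itemize}
Serve $i_t^\circ$ whenever it is an endpoint of $e_t$. With the remaining probability no edge is drawn; then play the proposal and discard the outcome.
\end{algorithm}

To estimate $\Delta_{jk}=\theta_k^*-\theta_j^*$, let $P_t$ be an oriented path from $j$ to $k$ that minimizes $\sum_{e\in P_t}1/p_{te}$. Put $\bar u_{te}=X_t^\top\tilde\beta_e$. With all sums over $t$ restricted to tails rounds, and $y_t$ oriented along $P_t$, define $\hat\Sigma=\sum_tX_tX_t^\top$ and
\begin{gather*}
Z_t=\sum_{e\in P_t}\Big(\bar u_{te}+\frac{\one(e_t=e)}{p_{te}}\cdot\frac{y_t-\sigma(\bar u_{te})}{\sigma'(\bar u_{te})}\Big),\qquad
\hat\Delta_{jk}=\hat\Sigma^{-1}\sum_tX_tZ_t,\\
\hat v_t=\sum_{e\in P_t}\frac1{p_{te}\sigma'(\bar u_{te})},\qquad
\hat\Phi_{jk}=\hat\Sigma^{-1}\Big(\sum_t\hat v_tX_tX_t^\top\Big)\hat\Sigma^{-1}.
\end{gather*}

\section{Theoretical Results}\label{sec:theory}

We first bound the error of the estimator \eqref{eq:est}, then determine the regret, and finally turn to inference.

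\subsection{Statistical Rates}

\begin{theorem}[Pointwise rate]\label{thm:rate}
Suppose the design vectors are deterministic and the labels are independent. Let $\mathcal A$ be a deterministic set of at most $n^2T$ vectors that contains the design vectors. If $C_1$ is large enough, then with probability at least $1-(2nT)^{-3}$,
\[
|a^\top(\hat\beta_m-\beta^*)|\le\wid_m(a)\qquad\text{for all }m\text{ and all }a\in\mathcal A.
\]
Moreover, for every $\omega>0$, at most $CNL^2(\omega^{-2}+N)$ steps $m$ have $\wid_{m-1}(a_m)>\omega$.
\end{theorem}

\begin{remark}
The width has no factor $\sqrt N$, and no eigenvalue condition is imposed. The nonlinearity costs the additive term $N^2$, so the joint estimator is economical only at accuracies below $(nd)^{-1/2}$. Lemma~\ref{lem:graph}(c) covers the remaining accuracies, at which we can afford to explore about $\sqrt n$ extra hubs. This is why there are two kinds of levels.
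\end{remark}

\subsection{Regret Analysis}

\begin{theorem}[Context-free and general scores]\label{thm:all}
For every connected graph, every $T\ge1$ and every $\Lambda\ge\log(n+1)$,
\[
R^*_{\rm cf}=\tT\Big(\min\Big\{1,\sqrt{\frac nT}+\Big(\frac\pi T\Big)^{1/3}\Big\}\Big),\qquad
R^*_\Lambda=\tT\Big(\min\Big\{1,\sqrt{\frac{n\Lambda}T}+\Big(\frac{\pi\Lambda}T\Big)^{1/3}\Big\}\Big).
\]
\end{theorem}

For linear scores, write $\psi(\kappa)=\sqrt{nd/T}+(\kappa d/T)^{1/3}$.

\begin{theorem}[Linear scores]\label{thm:lin}
Let $\cG$ be any connected graph.
\begin{enumerate}
\item[(a)] Suppose $\epsilon=\psi(\pi+\gamma)<1$. With probability at least $1-1/T$, Algorithm~\ref{alg:main} has $R(T)=\tO(\sqrt d\,\epsilon)$, and $R(T)=\tO(\epsilon)$ if $T\ge n^2d^3$.
\item[(b)] For all $d$ and $T$, we have $R^*_{\rm lin}\gtrsim\min\{d^{-1/2},\psi(\pi)\}$. If $d\ge C\log n$, then
\[
R^*_{\rm lin}\gtrsim\min\{d^{-1/2},\psi(\pi+\nu)\}.
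\]
\end{enumerate}
\end{theorem}

All of the lower bounds hold already for i.i.d.\ contexts with a known distribution.

\begin{proof}[Proof Sketch]
The full proofs are in Sections~\ref{app:lin}--\ref{app:lower}. At accuracy $\epsilon$, about $nd/\epsilon^2$ comparisons serve a surviving item, and each costs $O(\epsilon)$. Another $(\pi+\gamma)d/\epsilon^2$ comparisons are made on routes, and each costs $O(1)$. Balancing these costs against $T\epsilon$ gives $\psi(\pi+\gamma)$.

For the term $\pi$ in the lower bound, we make the members of an $r$-separated set tie for first place. We then raise the scores around one of them by a tent-shaped function that is flat on its neighborhood. Only expensive comparisons can detect the tent. For the term $\nu$, each of about $\nu d$ contexts has its own far pair of contenders. Their neighborhoods overlap, but every exposed item lies in at most $cd$ of them. Dual vectors then let us hide an independent perturbation at each context.
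\end{proof}

\begin{corollary}\label{cor:match}
Suppose that $\diam\cG\notin\{3,4\}$, or that $\cG$ is vertex-transitive. Then $\nu\ge\gamma/(2+2\log n)$. If in addition $d\ge C\log n$, and either $T\ge n^2d^3$ or $d$ is at most a fixed power of $\log(nT)$, then
\[
R^*_{\rm lin}=\tT\Big(\min\Big\{1,\sqrt{\frac{nd}T}+\Big(\frac{(\pi+\gamma)d}T\Big)^{1/3}\Big\}\Big).
\]
When $\diam\cG\le2$, the condition $d\ge C\log n$ is not needed.
\end{corollary}

\subsection{Asymptotic Normality}\label{sec:inf}

To estimate the parameters themselves, the contexts must span $\RR^d$. This is the only condition we add. In this subsection and its proofs, $d$ is fixed, as in \citet{lu}, and constants may depend on $d$ and $c_0$.

\begin{assumption}\label{ass}
The contexts are i.i.d., and $\lambda_{\min}(\EE XX^\top)\ge c_0$ for a constant $c_0\in(0,1/d]$.
\end{assumption}

\begin{theorem}[Inference with any policy]\label{thm:inf}
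Suppose that Assumption~\ref{ass} holds and that the base policy has $\EE R(T)\le R_0$. Let
\[
\tau=\frac{L^4}q\Big(\sqrt{\frac nT}+\frac\pi T\Big),
\]
and suppose that $\tau$ is below a small constant. Then Algorithm~\ref{alg:inf} has $\EE R(T)\le2R_0+6q$, and with probability $1-O(1/T)$,
\[
\max_{j,k}\|\hat\Delta_{jk}-\Delta_{jk}\|=\tO\Big(\sqrt{\frac{n+B/q}T}\Big).
\]
Moreover, for all $j\ne k$ and $x\ne0$,
\[
\sup_{z\in\RR}\Big|\PP\Big(\frac{x^\top(\hat\Delta_{jk}-\Delta_{jk})}{(x^\top\hat\Phi_{jk}x)^{1/2}}\le z\Big)-\PP\big(N(0,1)\le z\big)\Big|\lesssim\sqrt\tau.
\]
\end{theorem}

\begin{theorem}[Optimality of the trade-off]\label{thm:inflb}
There is a context distribution satisfying Assumption~\ref{ass} for which the following holds on every connected graph. Suppose that, for all $\theta^*$, a policy has $\EE R(T)\le q$ and an estimator has $\max_{j,k}\|\hat\Delta_{jk}-\Delta_{jk}\|\le\eta$ with probability at least $3/4$. Then
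\[
\eta\gtrsim\min\Big\{1,\sqrt{\frac{n+B/q}T}\Big\}.
\]
\end{theorem}

\begin{remark}
Up to logarithmic factors, the condition on $\tau$ asks less of $q$ than the regret lower bounds do. The two theorems therefore describe the whole trade-off. On the complete graph, the rate of estimation does not depend on the regret budget. On any other fixed graph, root-$T$ estimation forces the worst-case average regret to stay bounded away from zero.
\end{remark}

Giving equal weight to the two goals yields one formula for all graphs.

\begin{corollary}\label{cor:joint}
Under Assumption~\ref{ass}, consider procedures that always have expected regret at most $\eta$, and uniform estimation error at most $\eta$ with probability at least $3/4$. On every connected graph, the smallest attainable $\eta$ is $\tT(\min\{1,\sqrt{n/T}+(B/T)^{1/3}\})$.
\end{corollary}

\section{Applications to Specific Comparison Graphs}\label{sec:app}

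We begin with the random graphs considered by \citet{lu}.

\begin{corollary}\label{cor:er}
Let $\cG$ be an Erd\H{o}s--R\'enyi graph with $p\ge C\log n/n$, and fix $\delta\in(0,1)$. With probability tending to one as $n\to\infty$, we have $\pi+\gamma=\tO(1/p)$, and the following hold.
\begin{enumerate}
\item[(a)] If $p\ge\sqrt{(2+\delta)\log n/n}$ and $T\ge n^2d^3$, then $R^*_{\rm lin}=\tT(\sqrt{nd/T})$.
\item[(b)] If $p\le\sqrt{(2-\delta)\log n/n}$ and $T\ge n^2d^3$, then $R^*_{\rm lin}\gtrsim(d/T)^{1/3}$.
\item[(c)] If $p\le\sqrt{\log n/(2n)}$, $d\ge C\log n$ and $T\ge n^2d^3$, then
\[
R^*_{\rm lin}=\tT\Big(\sqrt{\frac{nd}T}+\Big(\frac d{pT}\Big)^{1/3}\Big).
\]
\end{enumerate}
\end{corollary}

Above the threshold, covariate diversity, the margin condition and the factor $1/p$ can all be removed from the regret bound of \citet{lu}. Below it, no policy attains their rate without some further assumption.

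\begin{remark}
The margin condition alone is enough for their rate. Fix $d$, and suppose the contexts are i.i.d.\ and the two largest scores are within $u$ of each other with probability $O(nu)$. This follows from their margin condition by a union bound. Let $\kappa=\pi+\gamma\ge1$. A round that passes all levels incurs regret only if the two largest scores are within $2\epsilon$. Hence \eqref{eq:master} below becomes
\[
\EE R(T)=\tO\big(n\epsilon^2+n/(T\epsilon)+\kappa/(T\epsilon^2)\big).
\]
For $T\ge n^3\kappa$, the choice $\epsilon=(\kappa/(nT))^{1/4}$ gives $\tO(\sqrt{n\kappa/T})$. For smaller $T$, Theorem~\ref{thm:lin} already gives this bound. On Erd\H{o}s--R\'enyi graphs it is $\tO(\sqrt{n/(pT)})$.
\end{remark}

Three deterministic graphs illustrate the range of behavior.

\emph{A reference model.} If every model is compared with one fixed reference, the graph is a star, with $\pi=\gamma=0$ and $B=n-2$. Its $n-1$ edges give the same regret rate as the complete graph. A random graph needs about $n^{3/2}$ edges for this.

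\emph{A chain of versions.} If each model is compared only with adjacent versions, the graph is a path. For $n\ge4$ we have $\pi\asymp B\asymp n^2$, and in fixed dimension the minimax regret is $\tT(\min\{1,(n^2/T)^{1/3}\})$.

\emph{A factorial design.} Let the items be the $n=k^3$ triples in $[k]^3$, adjacent when they differ in one coordinate. This graph is vertex-transitive, with $\pi=9(k-1)$ and $k^2/6\le\nu\le\gamma\le k^2$. For $T\ge n^3$, the context-free minimax regret is $\tT(n^{1/9}T^{-1/3})$. With $d=\lceil C\log n\rceil$ features, it is $\tT(n^{2/9}T^{-1/3})$.

\section{Conclusion}\label{sec:conc}

We have determined how the comparison graph limits online preference learning. Root-$T$ regret requires diameter at most two, and free inference requires the complete graph. The costs beyond these thresholds are measured by the packing number $\pi$, the domination number $\gamma$ and the parameter $B$.

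Several questions remain. For linear scores, we have not found the graph factor in the regret for all graphs of diameter three or four, or how it interpolates between packing and domination as $d$ grows to $\log n$. Our rates are worst-case, and a single procedure that also adapts to covariate diversity would be useful. Comparisons among more than two items lead to the same questions for hypergraphs.

\begin{thebibliography}{99}\small
\bibitem[Alon et al.(2015)]{alon} Alon, N., Cesa-Bianchi, N., Dekel, O. and Koren, T. (2015). Online learning with feedback graphs: Beyond bandits. \emph{COLT}.
\bibitem[Auer(2002)]{auer} Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. \emph{J. Mach. Learn. Res.} 3.
\bibitem[Bae and Lee(2026)]{bae} Bae, S. and Lee, D. (2026). Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161.
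\bibitem[Bart\'ok et al.(2014)]{bartok} Bart\'ok, G., Foster, D. P., P\'al, D., Rakhlin, A. and Szepesv\'ari, C. (2014). Partial monitoring: Classification, regret bounds, and algorithms. \emph{Math. Oper. Res.} 39.
\bibitem[Bollob\'as(1981)]{bollobas} Bollob\'as, B. (1981). The diameter of random graphs. \emph{Trans. Amer. Math. Soc.} 267.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl} Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.
\bibitem[Chen et al.(2021)]{chen} Chen, H., Huang, Z., Li, S. and Zhang, C. (2021). Understanding bandits with graph feedback. arXiv:2105.14260.
\bibitem[Chung and Lu(2001)]{chunglu} Chung, F. and Lu, L. (2001). The diameter of sparse random graphs. \emph{Adv. Appl. Math.} 26.
\bibitem[Di Castro et al.(2011)]{dicastro} Di Castro, D., Gentile, C. and Mannor, S. (2011). Bandits with an edge. arXiv:1109.2296.
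\bibitem[Foster and Rakhlin(2020)]{fr} Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}.
\bibitem[Hadad et al.(2021)]{hadad} Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. \emph{Proc. Natl. Acad. Sci.} 118.
\bibitem[Han et al.(2026)]{han} Han, R., Luo, Y. and Xu, Y. (2026). Bradley-Terry model under general comparison graphs. arXiv:2610.06237.
\bibitem[Hazan et al.(2007)]{hazan} Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. \emph{Mach. Learn.} 69.
\bibitem[He et al.(2022)]{he} He, J., Zhou, D., Zhang, T. and Gu, Q. (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. \emph{NeurIPS}.
\bibitem[Hendrickx et al.(2019)]{hendrickx} Hendrickx, J., Olshevsky, A. and Saligrama, V. (2019). Graph resistance and learning from pairwise comparisons. \emph{ICML}.
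\bibitem[Kirschner et al.(2023)]{kirschner} Kirschner, J., Lattimore, T. and Krause, A. (2023). Linear partial monitoring for sequential decision making: Algorithms, regret bounds and applications. \emph{J. Mach. Learn. Res.} 24.
\bibitem[Koc\'ak and Carpentier(2023)]{kocak} Koc\'ak, T. and Carpentier, A. (2023). Online learning with feedback graphs: The true shape of regret. arXiv:2306.02971.
\bibitem[Lov\'asz(1975)]{lovasz} Lov\'asz, L. (1975). On the ratio of optimal integral and fractional covers. \emph{Discrete Math.} 13.
\bibitem[Lu et al.(2025)]{lu} Lu, N., Lee, E., Fang, E. X. and Lu, J. (2025). Contextual online uncertainty-aware preference learning for human feedback. arXiv:2504.19342.
\bibitem[Saha(2021)]{saha} Saha, A. (2021). Optimal algorithms for stochastic contextual preference bandits. \emph{NeurIPS}.
\bibitem[Simchi-Levi and Wang(2023)]{simchi} Simchi-Levi, D. and Wang, C. (2023). Multi-armed bandit experimental design: Online decision-making and adaptive inference. \emph{AISTATS}.
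\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wen et al.(2024)]{wen} Wen, Y., Han, Y. and Zhou, Z. (2024). Stochastic contextual bandits with graph feedback: From independence number to MAS number. arXiv:2402.18591.
\bibitem[Yang and Ma(2026)]{yang} Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large Supplementary Material}\end{center}

\section{Proof of Theorem~\ref{thm:rate}}

Write $u_m=a_m^\top\beta^*$, $\xi_m=y_m-\sigma(u_m)$, $z_m=\tilde\beta_m-\beta^*$ and $r_m=a_m^\top z_m$. The constants $C$ in this proof do not depend on $C_1$. Since $I\preceq nV_m\preceq nW_m\preceq(1+2nT)I$, both $\log\det(nV_m)$ and $\log\det(nW_m)$ are at most $2NL$.

\emph{The auxiliary sequence.} Projection does not increase the distance to $\beta^*$. Also $r_m(\sigma(u_m+r_m)-\sigma(u_m))\ge r_m^2/10$ and $\|z_m\|^2_{W_m}=\|z_m\|^2_{W_{m-1}}+r_m^2$. Therefore
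\[
\|z_{m+1}\|^2_{W_m}\le\|z_m\|^2_{W_{m-1}}-r_m^2+20r_m\xi_m+100\|a_m\|^2_{W_m^{-1}}.
\]
We sum over $m$, using $\|a_m\|^2_{W_m^{-1}}=1-\det W_{m-1}/\det W_m\le\log(\det W_m/\det W_{m-1})$. This gives
\[
\sum_mr_m^2\le4+20\sum_mr_m\xi_m+200NL.
\]
By Hoeffding's lemma, $\exp\{\sum_m(r_m\xi_m/5-r_m^2/200)\}$ has expectation at most one. Hence $\sum r_m\xi_m\le\sum r_m^2/40+CL$, except with probability $(2nT)^{-3}/2$. On this event,
\begin{equation}\label{eq:ons}
\sum_mr_m^2\le CNL.
\end{equation}

\emph{Error decomposition.} By Taylor's theorem, the bracket in \eqref{eq:est} equals $u_l+\zeta_l+b_l$, where $\zeta_l=\xi_l/\sigma'(\bar u_l)$ and $|b_l|\le(\bar u_l-u_l)^2/2$. Thus
\[
a^\top(\hat\beta_m-\beta^*)=-\frac1na^\top V_m^{-1}\beta^*+\sum_{l\le m}w_l(a^\top V_m^{-1}a_l)\zeta_l+\sum_{l\le m}w_l(a^\top V_m^{-1}a_l)b_l.
\]
The first term has absolute value at most $2\|a\|_{V_m^{-1}}$. Next, $\sum_lw_l(a^\top V_m^{-1}a_l)^2\le\|a\|^2_{V_m^{-1}}$ and $w_l\le1$. The coefficients in the second term are deterministic, and the $\zeta_l$ are martingale differences bounded by $10$. By Azuma's inequality and a union bound, this term has absolute value at most $C\sqrt L\|a\|_{V_m^{-1}}$ for all $m$ and $a\in\mathcal A$, except with probability $(2nT)^{-3}/2$. By Cauchy--Schwarz, the third term has absolute value at most $\|a\|_{V_m^{-1}}(\sum_{l\le m}w_lb_l^2)^{1/2}$.

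\emph{Induction on $m$.} We work on the two events above. The claim holds at $m=0$, where only the first term is present. Suppose it holds before step $m$. For $l\le m$, both intervals used to define $\bar u_l$ then contain $u_l$, so
\[
|\bar u_l-u_l|\le\min\{|r_l|,2\wid_{l-1}(a_l)\},\qquad w_lb_l^2\le w_l\wid_{l-1}(a_l)^2r_l^2\le\lambda\alpha^2r_l^2.
\]
By \eqref{eq:ons}, the error at step $m$ is at most $(2+C\sqrt L+\alpha\sqrt{C/C_1})\|a\|_{V_m^{-1}}$. This is at most $\wid_m(a)$ for large $C_1$.

\emph{Counting.} A step with $\wid_{m-1}(a_m)>\omega$ multiplies $\det V$ by
\[
1+w_m\|a_m\|^2_{V_{m-1}^{-1}}\ge1+\min\{\omega^2/\alpha^2,\lambda\}.
\]
There are therefore at most $4NL(\alpha^2/\omega^2+1/\lambda)$ such steps.\qed

\section{Proof of Theorem~\ref{thm:lin}(a)}\label{app:lin}

\emph{Independence.} Condition on the contexts. Take independent uniform variables $U_{t\ell}$, and generate the outcome of round $t$ from $U_{t\ell}$ when it is requested at level $\ell$. This does not change the law of the process.

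Widths do not depend on labels, and outcomes at level $\ell$ affect decisions only through $S_{\ell+1}$. By induction on $\ell$, the rounds that reach level $\ell$, their sets $S_\ell$, and all requests at level $\ell$ are functions of $(U_{tk})_{t\le T,\,k<\ell}$. Conditionally on these variables, each estimator at level $\ell$ has a deterministic design and independent labels.

Apply Theorem~\ref{thm:rate} with the test vectors $\be_k\otimes X_t$ and $\one\otimes X_t$ for a path estimator, and $(\be_j-\be_i)\otimes X_t$ for a joint estimator. There are at most $2nT$ estimators. Hence all of their bounds hold with probability at least $1-1/T$, and we work on this event.

\emph{Elimination.} The matrix $V$ of a path estimator is block diagonal. If the path has no unresolved edge, then
\[
\wid(\one\otimes X_t)^2=\sum_k\wid(\be_k\otimes X_t)^2\le\epsilon_\ell^2/(4K)^2.
\]
Step 4 adds at most $2K+2\le4K$ such estimates, so the error is at most $\epsilon_\ell$. If Step 4 uses the joint estimator, then $i$ and $j$ are joined by at most two edges. Each has an endpoint in $S_\ell$ and is resolved, so the error is again at most $\epsilon_\ell$. By induction, $S_\ell$ contains every optimal item, and all of its members have gap at most $4\epsilon_\ell$.

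\emph{Cost.} By Theorem~\ref{thm:rate}, the estimator of a path $P$ at level $\ell$ makes $\tO(|P|^2(d\epsilon_\ell^{-2}+d^2))$ requests. By Lemma~\ref{lem:graph}(a), Step 1 therefore plays $\tO((|D_\ell|+\pi)(d\epsilon_\ell^{-2}+d^2))$ edges, at cost at most $2$ each. Step 2 plays $\tO(n(d\epsilon_\ell^{-2}+d^2))$ edges. Step 3 plays $\tO(nd(\epsilon_\ell^{-2}+nd))=\tO(nd\epsilon_\ell^{-2})$ edges, since it runs only at fine levels. Each play in Steps 2 and 3 costs at most $4\epsilon_\ell$. A round that passes all levels costs at most $2\epsilon$.

Let $\kappa=\pi+\gamma$. The extra $2K\sqrt n$ hubs are present only when $\epsilon_\ell^{-2}<nd$. Summing over levels gives
\begin{equation}\label{eq:master}
TR(T)\le2T\epsilon+\tO\Big(\frac{nd}\epsilon+\frac{\kappa d}{\epsilon^2}+(n+\kappa)d^2+\sqrt n\,d\min\{\epsilon^{-2},nd\}\Big).
\end{equation}
For $\epsilon=\psi(\kappa)$ we have $nd\le T\epsilon^2$ and $\kappa d\le T\epsilon^3$. So the first two terms in the bracket are at most $T\epsilon$, the third is at most $2dT\epsilon^2$, and the fourth is at most $nd^{3/2}/\epsilon\le\sqrt d\,T\epsilon$. Since $R(T)\le2$, this proves $R(T)=\tO(\sqrt d\,\epsilon)$.

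Now let $T\ge n^2d^3$. The fourth term and $nd^2$ are both at most $n^{3/2}d^2\le\sqrt{ndT}\le T\epsilon$. Also $\kappa\le5n^2$ gives $\kappa d^{5/2}\le5T$, so $\kappa d^2\lesssim(\kappa d)^{1/3}T^{2/3}\le T\epsilon$. Hence $R(T)=\tO(\epsilon)$.\qed

\section{Proof of the Upper Bounds in Theorem~\ref{thm:all}}\label{app:other}

For a nonempty set $S$, the \emph{network of $S$} consists of the hubs $D$ of Lemma~\ref{lem:graph}(b), the routes $\cB(D)$, and the paths of length at most two given there, which we again call spokes. Any two members of $S$ are joined by a chain of at most $4K$ of these paths.

\subsection{Context-Free Scores}

Run Algorithm~\ref{alg:main} without joint estimators, using the network of $S_\ell$ at level $\ell$. This is well defined. The context is constant, so a level that has been passed once makes no further request. Hence $S_\ell$ is the same in all rounds that reach level $\ell$.

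The network is determined by the outcomes at lower levels, so the independence and elimination arguments of Section~\ref{app:lin} apply unchanged. At level $\ell$, routes make $\tO(\pi\epsilon_\ell^{-2})$ requests. Spokes make $\tO(n\epsilon_\ell^{-2})$ requests, each of which serves a member of $S_\ell$. Thus, with probability at least $1-1/T$,
\[
TR(T)\le2T\epsilon+\tO(n/\epsilon+\pi/\epsilon^2).
\]
Take $\epsilon=\sqrt{n/T}+(\pi/T)^{1/3}$. If this is at least one, the claim is trivial.\qed

\subsection{General Scores}

\emph{Prediction.} The logistic loss $u\mapsto\log(1+e^u)-yu$ is $e^{-2}$-exp-concave on $[-2,2]$. Give each $f\in\cF$ a weight proportional to the exponential of $-e^{-2}$ times its past loss. Let $\hat s_t\in[-1,1]^n$ be the weighted average of the vectors $f(X_t)$. The total loss of these predictions exceeds that of any $f\in\cF$ by at most $e^2\Lambda$ \citep[Proposition~3.1]{cbl}.

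Let $\delta_t=\hat s_t-s(X_t)$, and let $p_t$ be the distribution of the edge played. The expected excess loss on an edge $e$ is a Kullback--Leibler divergence, and it is at least $(\nabla_e\delta_t)^2/20$. Hence
\begin{equation}\label{eq:energy}
\EE\sum_tJ_t\lesssim\Lambda,\qquad J_t=\sum_ep_{te}(\nabla_e\delta_t)^2.
\end{equation}

\emph{Sampling.} Let $\epsilon=8K(\sqrt{n\Lambda/T}+(\pi\Lambda/T)^{1/3})$, which we may assume is at most one, and let $\Gamma=\epsilon T/\Lambda$. Fix a round and drop the index $t$. Let $o$ maximize $\hat s$, and put $\hat g_i=\hat s_o-\hat s_i$.

For each $g=2^\ell\epsilon$ with $0\le\ell\le\lceil\log_2(2/\epsilon)\rceil$, form the network of $S_g=\{i:\hat g_i\le g\}$. Each of its paths $P$ contributes probability $4K|P|/(\Gamma g)$ to each of its edges. On a spoke edge, we serve an endpoint in $S_g$. The total probability assigned is at most
\[
\frac{8K(4n+7K\pi)}{\Gamma\epsilon}\le\frac{32}{8^2}+\frac{56}{8^3}<1.
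\]
With the remaining probability we serve $o$. The spokes of each level contribute at most $16Kn/\Gamma\le\epsilon$ to the expectation of $\hat g_{i_t}$. All routes together contribute at most $112K^2\pi/(\Gamma\epsilon)\le\epsilon$. So this expectation is $O(L\epsilon)$.

\emph{Regret.} Each item $j$ lies in a set $S_g$ with $g\le2\hat g_j+\epsilon$, and this set also contains $o$. The chain from $o$ to $j$ contains a simple path with $\sum_e1/p_e\le\Gamma g$. By Cauchy--Schwarz,
\[
|\delta_j-\delta_o|\le\sqrt{\Gamma gJ}\le\hat g_j+\epsilon/2+\Gamma J/2.
\]
If $i^*$ is optimal, the true gap of $i$ is therefore
\[
\hat g_i-\hat g_{i^*}+\delta_i-\delta_{i^*}\le2\hat g_i+\epsilon+\Gamma J.
\]
With \eqref{eq:energy}, this gives $\EE R(T)\lesssim L\epsilon+\Gamma\Lambda/T\lesssim L\epsilon$.\qed

\section{Proof of the Lower Bounds in Theorems~\ref{thm:all} and~\ref{thm:lin}}\label{app:lower}

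We use the following variant of Assouad's method. Recall that the divergence between Bernoulli laws with logits $u$ and $v$ is at most $(u-v)^2/8$.

\begin{lemma}\label{lem:assouad}
Let the contexts be i.i.d.\ uniform on $x_1,\dots,x_m$, with the index revealed. Let $Q\ge2$, and for each $z\in[m]$ let $c_{z1},\dots,c_{zQ}$ be distinct items. For $h\in\{0,\dots,Q\}^m$, consider scores $s^h=s^0+\sum_z\delta^{z,h_z}$, where $\delta^{z,0}=0$. Suppose that the following hold for every $h$.
\begin{enumerate}
\item[(i)] If $h_z=k\ge1$, every item other than $c_{zk}$ has gap at least $\epsilon$ at $x_z$.
\item[(ii)] For every context $x$ and action $e=(i,j)$, if $i$ has gap $g$ at $x$, then
\[
I(x,e):=\frac1{mQ}\sum_{z=1}^m\sum_{k=1}^Q\big(\nabla_e\delta^{z,k}(x)\big)^2\le\frac1{4T}+\frac{2g}{\epsilon T}.
\]
\end{enumerate}
Then every policy has $\EE R(T)\ge\epsilon/8$ for some $h$.
\end{lemma}

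\begin{proof}
Draw the $h_z$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $[Q]$. Suppose that the Bayes regret $\bar R$ is less than $\epsilon/8$. By (ii), $\EE\sum_tI(X_t,e_t)\le1/2$, where $e_t$ is the action at time $t$.

Let $\PP^{z,k}$ be the law of the history given $h_z=k$. Convexity and the chain rule give
\[
\mathrm{KL}(\PP^{z,0}\|\PP^{z,k})\le\frac18\EE^{z,0}\sum_t\big(\nabla_{e_t}\delta^{z,k}(X_t)\big)^2\le\frac14\EE\sum_t\big(\nabla_{e_t}\delta^{z,k}(X_t)\big)^2,
\]
where the last step uses $\PP(h_z=0)=1/2$. The average of these divergences over $(z,k)$ is at most $1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Let $F_{zk}$ be the average over $t$ of the probability that the policy, given its history before time $t$, would serve $c_{zk}$ at $x_z$. Then $0\le F_{zk}$ and $\sum_kF_{zk}\le1$. By (i),
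\[
\bar R\ge\frac\epsilon{2mQ}\sum_{z,k}(1-\EE^{z,k}F_{zk})\ge\frac\epsilon2\Big(1-\frac1Q-\frac14\Big)\ge\frac\epsilon8,
\]
which is a contradiction.
\end{proof}

\subsection{The Terms $n$ and $\pi$}\label{app:tent}

We use scores $s_i^h(x_z)=s_i^0+\epsilon\phi_{h_z}(i)$, with $|s^0_i|\le1/2$, $\epsilon\le1/2$, $\phi_0=0$ and $0\le\phi_k\le1$. Thus $\delta^{z,k}$ equals $\epsilon\phi_k$ at $x_z$ and vanishes at the other contexts.

First take $Q=n$, $c_{zk}=k$ and $s^0=0$, and let $\phi_k$ be the indicator of item $k$. Then (i) holds, and $I\le2\epsilon^2/(mn)$. So (ii) holds if $\epsilon\le\sqrt{mn/(8T)}$.

Next suppose $\pi>0$. Let $r$ attain the maximum in \eqref{eq:params}, and let $c_1,\dots,c_Q$ be an $r$-separated set with $Q=P_r\ge2$. Put $\varrho=\lfloor(r-1)/2\rfloor\ge r/4$ and define the tents
\begin{equation}\label{eq:tent}
\phi_k(i)=\min\big\{1,\big(\varrho+1-\dist(i,c_k)\big)_+/\varrho\big\}.
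\end{equation}
They are supported on disjoint balls of radius $\varrho\ge1$. So $\phi_k$ equals one on $N[c_k]$ and zero on $N[c_{k'}]$ for $k'\ne k$. Each tent is $1/\varrho$-Lipschitz, and an edge meets at most two supports. Hence
\begin{equation}\label{eq:tentsum}
\sum_k(\nabla_e\phi_k)^2\le\frac{32}{r^2},\quad\text{and the sum is zero if $e$ touches some $c_k$.}
\end{equation}
Let $c_{zk}=c_k$, and let $s^0$ equal $1/2$ on these items and $-1/2$ elsewhere. Then (i) holds. By \eqref{eq:tentsum}, $I=0$ when some $c_k$ is served. Otherwise the gap is at least $1/2$, and $I\le32\epsilon^2/(\pi m)$. So (ii) holds if $\epsilon\le(\pi m/(32T))^{1/3}$.

It remains to place these two families in the three models. The case $m=1$ is context-free, and it also covers linear scores with $d=1$. For general scores, take $m=\lfloor\Lambda/\log(n+1)\rfloor$, so that the family has at most $e^\Lambda$ members. For linear scores with $d\ge2$, take $m=d-1$ and
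\[
x_z=(\be_z+\be_d)/\sqrt2,\qquad\theta_i^h=\sqrt2\,\big(\epsilon\phi_{h_1}(i),\dots,\epsilon\phi_{h_m}(i),s_i^0\big).
\]
Then $\|\theta_i^h\|\le1$ if $\epsilon\le1/(2\sqrt d)$. Choosing the largest admissible $\epsilon$ proves the lower bounds of Theorem~\ref{thm:all} and the first bound of Theorem~\ref{thm:lin}(b).

\subsection{The Term $\nu$}

Suppose $\nu\ge1$ and $d\ge C\log n$. Let $\mu$ attain $\nu$, and put $d'=\lfloor d/2\rfloor$ and $m=\lfloor c\nu d'\rfloor\asymp\nu d$. Here $c$ is a small constant, and $C$ is large in terms of $c$. We fix three families by random choice.

\emph{Pairs.} Draw far pairs $(u_z,v_z)$, $z\in[m]$, independently from $\mu/\nu$. For an exposed item $l$, let $\mathcal Z_l=\{z:l\in N[u_z]\cup N[v_z]\}$. Its size is binomial with mean at most $cd'$. By the Chernoff bound and a union bound, we can fix the pairs so that $|\mathcal Z_l|\le2cd'$ for all exposed $l$.

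\emph{Directions.} Draw $g_1,\dots,g_m$ uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$. A $d'\times k$ matrix of independent signs has least singular value at least $\sqrt{d'}-C'(\sqrt k+u)$ with probability at least $1-2e^{-u^2}$, for an absolute $C'$ \citep[Theorem~4.6.1]{vershynin}. Take $u=\sqrt{cd'}$. We can then fix the $g_z$ so that, for all exposed $l$, the matrix with columns $(g_z)_{z\in\mathcal Z_l}$ has least singular value at least $1/2$. Its pseudoinverse provides vectors $f_{lz}$, $z\in\mathcal Z_l$, with
\begin{equation}\label{eq:dual}
g_{z'}^\top f_{lz}=\one(z=z')\quad(z,z'\in\mathcal Z_l),\qquad\big\|(f_{lz})_{z\in\mathcal Z_l}\big\|_{\rm op}\le2.
\end{equation}

\emph{Item vectors.} By Hoeffding's inequality for random sign vectors, there are unit vectors $\chi_1,\dots,\chi_n\in\RR^{d'}$ with $|\chi_i^\top\chi_j|\le1/8$ for $i\ne j$.

Take $Q=2$, $c_{z1}=u_z$ and $c_{z2}=v_z$. Let $\varsigma_z=0,1,-1$ according as $h_z=0,1,2$. For $\epsilon\le1/(64\sqrt d)$, define
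\[
x_z=\frac1{\sqrt2}\Big(\frac{\chi_{u_z}+\chi_{v_z}}2,\ g_z\Big),\qquad
\theta_l^h=\Big(\frac{\chi_l}{\sqrt2},\ \sqrt2\,\epsilon\sum_{z:\,l\in N[u_z]}\varsigma_zf_{lz}\Big),
\]
with a zero coordinate appended if $d$ is odd. By \eqref{eq:dual}, these vectors lie in the unit ball. The second block changes each score by at most $2\epsilon\sqrt d\le1/32$. At $x_z$, the first block gives $u_z$ and $v_z$ equal scores of at least $7/32$, and gives every other item at most $2/32$. Hence all other items have gap at least $1/16$ at $x_z$, for every $h$.

The perturbations are
\[
\delta_l^{z,1}(x_{z'})=-\delta_l^{z,2}(x_{z'})=\epsilon\,g_{z'}^\top f_{lz}\,\one(l\in N[u_z]).
\]
Suppose $l\in N[u_{z'}]\cup N[v_{z'}]$. If also $l\in N[u_z]$, then $l$ is exposed and $z,z'\in\mathcal Z_l$, so \eqref{eq:dual} applies. Since $N[u_{z'}]$ and $N[v_{z'}]$ are disjoint, it follows that $\delta^{z,1}(x_{z'})$ equals $\epsilon\one(z=z')$ on all of $N[u_{z'}]$, and vanishes on all of $N[v_{z'}]$. This proves (i). It also shows that $I(x_{z'},e)=0$ whenever $u_{z'}$ or $v_{z'}$ is served.

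For any item $l$, \eqref{eq:dual} gives $\sum_z\delta_l^{z,1}(x_{z'})^2\le4\epsilon^2$. Thus $I\le16\epsilon^2/m$ for all remaining actions, whose gaps are at least $1/16$. So (ii) holds if $\epsilon\le(m/(128T))^{1/3}$. Lemma~\ref{lem:assouad} gives $R^*_{\rm lin}\gtrsim\min\{d^{-1/2},(\nu d/T)^{1/3}\}$. Together with Section~\ref{app:tent}, this completes the proof.\qed

\section{Proof of Theorem~\ref{thm:inf}}

Since $\tau$ is small, we have $T\ge CnL^8$, $qT\ge1$ and $T_0\le2qT\le T/2$.

\emph{Regret.} The heads rounds form a run of the base policy on at most $T$ i.i.d.\ contexts. Their expected total gap is therefore at most $TR_0$. Each coin is independent of the current proposal, so all proposals together have expected total gap at most $2TR_0$. In the second stage, the served item differs from the proposed one with probability at most $q$. These rounds add at most $2qT$, and the first stage adds at most $4qT$.

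\emph{The first stage.} With probability $1-O(1/T)$, we have $cTI\preceq\hat\Sigma\preceq TI$ and
\begin{equation}\label{eq:pilot}
\|\tilde\beta_e-\beta_e\|^2\lesssim\frac L{qTp_e^0}\qquad\text{whenever }p_e^0>0.
\end{equation}
The first claim follows from Hoeffding's inequality, applied entrywise. The second is trivial if $T_0p_e^0\le CL$. Otherwise, by the Chernoff bound, $e$ receives $n_e\ge T_0p_e^0/2$ samples, which are i.i.d.\ given the edges drawn. By Hoeffding's inequality, their Gram matrix is at least $c_0n_eI/2$, and the gradient of their log-likelihood at $\beta_e$ has norm $O(\sqrt{n_eL})$. Each of these statements fails with probability at most $1/(n^2T)$. The negative log-likelihood is then $c_0n_e/20$-strongly convex on the ball, which gives \eqref{eq:pilot}. We work on this event.

\emph{Path resistances.} Fix $j\ne k$, and define
\[
\rho_t=\sum_{e\in P_t}\frac1{p_{te}},\qquad E_t=\sum_{e\in P_t}\|\tilde\beta_e-\beta_e\|^2.
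\]
We claim that there are deterministic numbers $\rho_-\le\rho_t\le\rho_+$ with
\begin{equation}\label{eq:three}
\rho_+\lesssim L^2\Big(n+\frac Bq\Big),\qquad\frac{\rho_+}{\sqrt{T\rho_-}}\lesssim\frac{\sqrt\tau}L,\qquad E_t\lesssim\sqrt{\frac{\tau\rho_-}T}.
\end{equation}

If $\diam\cG\ge3$, then $\rho_t$ is constant, and we take $\rho_\pm$ equal to it. Each route has $\sum_e1/p_e^0\le A$, so $\rho_+\le2KA/q\lesssim L^2(n+\pi)/q$. With Lemma~\ref{lem:graph}(d), this gives the first bound. It also gives $\rho_+/T\lesssim\tau/L^2$, which is the second. By \eqref{eq:pilot}, $E_t\lesssim L\rho_+/T$, and the third follows.

If $\diam\cG\le2$, the edges with $p_{te}>0$ form a spanning tree of depth at most two. So $P_t$ has at most four edges, and we may take $\rho_-=2n$ and $\rho_+=8n+2B/q\le10n/q$. Each $\tilde\beta_e$ is built from at most four first-stage estimates, so $E_t\lesssim Ln/(qT)$. Now \eqref{eq:three} follows from $\sqrt{n/T}/q\le\tau/L^4$.

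In both cases, the last two bounds in \eqref{eq:three} imply $E_t\lesssim\tau$.

\emph{Conditional moments.} Condition on the first stage, the contexts, the coins, the proposals and the outcomes of heads rounds. None of these depends on the edges or outcomes of tails rounds. Hence the $Z_t$ are conditionally independent. By Taylor's theorem and telescoping along $P_t$,
\[
|\EE Z_t-X_t^\top\Delta_{jk}|\le E_t/2,\qquad|Z_t-\EE Z_t|\le20\rho_+.
\]
With $u_{te}=X_t^\top\beta_e$ and $m_{te}=(\sigma(u_{te})-\sigma(\bar u_{te}))/\sigma'(\bar u_{te})$, we have
\[
\mathrm{Var}\,Z_t=\sum_{e\in P_t}\frac1{p_{te}}\Big(\frac{\sigma'(u_{te})}{\sigma'(\bar u_{te})^2}+m_{te}^2\Big)-\Big(\sum_{e\in P_t}m_{te}\Big)^2.
\]
By Cauchy--Schwarz, the subtracted term is at most $\sum_em_{te}^2/p_{te}$. Since $|u_{te}-\bar u_{te}|\lesssim\sqrt\tau$, we obtain $\mathrm{Var}\,Z_t=(1+O(\sqrt\tau))\hat v_t$. Also $4\rho_t\le\hat v_t\le10\rho_t$.

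\emph{Conclusion.} For a unit vector $x$, put $c_t=x^\top\hat\Sigma^{-1}X_t$. Then $|c_t|\lesssim1/T$ and $\sum_tc_t^2\asymp1/T$. Therefore
\[
x^\top(\hat\Delta_{jk}-\Delta_{jk})=\sum_tc_t(Z_t-\EE Z_t)+O\big(\sqrt{\tau\rho_-/T}\big).
\]
The summands are $O(\rho_+/T)$. Their total variance is $(1+O(\sqrt\tau))x^\top\hat\Phi_{jk}x$, which lies between $c\rho_-/T$ and $C\rho_+/T$. Apply Bernstein's inequality with a union bound over pairs and coordinates. By \eqref{eq:three}, the error is
\[
O\big(\sqrt{L\rho_+/T}+L\rho_+/T\big)=\tO\big(\sqrt{(n+B/q)/T}\big).
\]

For the last claim, the Lyapunov ratio of the sum is $O(\rho_+/\sqrt{T\rho_-})=O(\sqrt\tau)$. The standardized bias and the relative error of the variance estimate are also $O(\sqrt\tau)$, and both are constant under the conditioning. The Berry--Esseen theorem gives the bound conditionally. Taking expectations adds $O(1/T)=O(\sqrt\tau)$.\qed

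\section{Proofs of Theorem~\ref{thm:inflb} and Corollary~\ref{cor:joint}}

\begin{proof}[Proof of Theorem~\ref{thm:inflb}]
Let $X=(1,\pm1,\dots,\pm1)/\sqrt d$ with independent fair signs, so that $\EE XX^\top=I/d$. We may assume $\eta\le1/6$. Take $\theta_i^*=\vartheta_i\be_1$. Under the null, $\vartheta$ equals $1/2$ at one item $i_0$ and zero elsewhere. The expected number of rounds with $i_t\ne i_0$ is then at most $2\sqrt d\,qT$.

Consider $Q$ alternatives $\vartheta+3\eta\phi_k$, where each $\phi_k:[n]\to[0,1]$ takes both values $0$ and $1$. Each alternative moves some $\Delta_{ij}$ by $3\eta$. The estimator therefore distinguishes it from the null with both error probabilities at most $1/4$. By Pinsker's inequality, its divergence from the null is at least $1/2$. The chain rule gives
\[
\frac Q2\le\frac{9\eta^2}8\,\EE_{\rm null}\sum_t\sum_k(\nabla_{e_t}\phi_k)^2.
\]
We apply this inequality three times.
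\begin{itemize}
\item The indicators of all $n$ items give $n\lesssim\eta^2T$.
\item Let $i_0$ have minimum degree, and use the indicators of the items outside $N[i_0]$. Rounds that serve $i_0$ contribute nothing, so $n-|N[i_0]|\lesssim\eta^2qT$.
\item If $\pi>0$, let $i_0=c_1$ and use the tents \eqref{eq:tent} around $c_2,\dots,c_{P_r}$. By \eqref{eq:tentsum}, $\pi\lesssim\eta^2qT$.
\end{itemize}
Together these give $n+B/q\lesssim\eta^2T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:joint}]
The lower bound is Theorem~\ref{thm:inflb} with $q=\eta$. For the upper bound, let $q=CL^4(\sqrt{n/T}+(B/T)^{1/3})$. The claim is trivial if $q>1/4$. Otherwise apply Theorem~\ref{thm:inf} with Algorithm~\ref{alg:main} as the base policy. By Lemma~\ref{lem:graph}(d), $\pi+\gamma\le2B$, so $R_0=\tO(q)$.
\end{proof}

\section{Proofs of the Graph Results}

\subsection{Proof of Lemma~\ref{lem:graph}}

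(a) Let $D^0=D$, and let $D^k$ be a maximal $2^k$-separated subset of $D^{k-1}$. Since $2^K>\diam\cG$, the set $D^K$ is a single item. Join each member of $D^{k-1}\setminus D^k$ to $D^k$ by a shortest path, whose length is less than $2^k$. Every member of $D$ reaches $D^K$ through at most $K$ such routes. Step $k$ contributes at most $4^k(|D^{k-1}|-1)$ to the sum. The first two steps contribute at most $20(|D|-1)$ together. For $k\ge3$, the set $D^{k-1}$ is $2^{k-1}$-separated with $2^{k-1}\ge3$, so step $k$ contributes at most $4\pi$.

(b) We have $|D|-1\le\pi/9$, so (a) gives the bound. By maximality, each $i\in S$ is within distance two of $D$. Both ends of the connecting path lie in $S$.

(c) We adapt the standard argument for graphs of diameter two. If $v$ is not remote, then $N[v]$ dominates $[n]$. So we are done if some such $v$ has $|N[v]|\le\sqrt n$. Otherwise, by averaging, any nonempty set of non-remote items has more than a fraction $n^{-1/2}$ dominated by a single item. Hence $\lceil\sqrt n\log n\rceil\le2K\sqrt n$ greedy choices dominate all non-remote items. Add $\gamma$ items for the remote ones.

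(d) Let $D$ dominate the remote items. Every pair $(u,v)$ of positive weight contributes to the load of an exposed item in $D\cap N[u]$, so $\nu\le|D|$. If $r\ge3$ and $P_r\ge2$, then $r\le n$, and the disjoint balls in Section~\ref{app:tent} each contain at least $r/4$ items. Thus $r^2P_r\le4nr\le4n^2$. Finally, the two closed neighborhoods of a far pair are disjoint, so one of them has at most $n/2$ items.\qed

\subsection{Proof of Corollary~\ref{cor:match}}

If $\diam\cG\le2$, then $\pi=\gamma=\nu=0$. Otherwise, let $\gamma^*$ be the largest total mass of a measure $\mu_0$ on $[n]$ with $\mu_0(N[l])\le1$ for all $l$. By linear programming duality, $\gamma^*$ is the fractional domination number. The greedy covering bound of \citet{lovasz} gives $\gamma\le(1+\log n)\gamma^*$. It suffices to show that $\nu\ge\gamma^*/2$.

Suppose $\dist(v,v')\ge5$. Every item is far from $v$ or from $v'$. We may therefore assume that the items far from $v$ carry half of the mass of an optimal $\mu_0$. Put $\mu(u,v)=\mu_0(u)$ for these items. No exposed item $l$ lies in $N[v]$, so its load is at most $\mu_0(N[l])\le1$.

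Suppose $\cG$ is vertex-transitive of degree $k$, so that $\gamma^*=n/(k+1)$. The uniform distribution on ordered far pairs has uniform marginals. It gives every item load $2(k+1)/n$, and rescaling gives $\nu\ge\gamma^*/2$.

The rate now follows from Theorem~\ref{thm:lin}. If $T\ge n^2d^3$, then $\psi(\pi+\gamma)\lesssim d^{-1/2}$ by Lemma~\ref{lem:graph}(d). If $d$ is polylogarithmic, the factors $d^{\pm1/2}$ are absorbed.\qed

\subsection{Proof of Corollary~\ref{cor:er}}

All statements below hold with probability tending to one. By the Chernoff bound, every degree is $np+O(\sqrt{np\log n})$ and lies in $[np/2,3np/2]$. Hence $\gamma^*\le2/p$ and $\gamma\lesssim\log n/p$. The graph is connected with diameter $O(\log n)$ \citep{chunglu}. A $3$-separated set with at least two members consists of remote items with disjoint closed neighborhoods, so its size is at most $\gamma$. Thus $\pi\lesssim\gamma\log^2n$, and $\pi+\gamma=\tO(1/p)$.

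The diameter is at most two in case (a) and at least three in case (b) \citep{bollobas}. Both claims then follow from Theorem~\ref{thm:lin}.

For (c), it remains to show that $\nu\gtrsim1/p$. Given the edges at an item $u$ of degree $k$, the number of items far from $u$ is binomial with parameters $n-1-k$ and $(1-p)^k$. Since $np^3\log n\to0$, its mean is $(1+o(1))ne^{-np^2}$ for all degrees in the range above. Moreover $ne^{-np^2}\ge\sqrt n$. By the Chernoff bound, these $n$ counts agree up to a factor $1+o(1)$. The uniform distribution on ordered far pairs therefore has both marginals at most $2/n$. It gives each item $l$ load at most $4|N[l]|/n\le8p$, and rescaling gives $\nu\ge1/(8p)$.\qed

\end{document}
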